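# Sharp Dimension Bounds for the Semidefinite Relaxation of Collision-Free Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the semidefinite relaxation of Graesdal, Amice, Parrilo and Tedrake for planning polynomial trajectories among spheres in $\mathbb R^n$. They showed that it solves a planning problem in $\mathbb R^{n+\rho}$, bounded $\rho$ by the number of free control points, and asked for a better bound, having never observed $\rho>1$. We give a sharp answer when the cost is the squared $k$-th derivative, the degree is at least $2k-1$, the curve is $C^{k-1}$, and the boundary conditions involve derivatives of order below $k$. Every optimal solution has $\rho\le2$, whatever the degree, the dimension and the obstacles. With two or more segments of equal duration, $\rho\le1$. With one segment, $\rho=2$ is necessary for some instances, for every $k$. For other continuity and boundary conditions we give a criterion for $\rho\le1$ that does not involve the obstacles, and we verify it for the original benchmark configurations.

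## I. Introduction

Planning a smooth trajectory among obstacles is a nonconvex problem, even for a point robot and spherical obstacles. Graesdal, Amice, Parrilo and Tedrake [1] proposed a semidefinite relaxation for this setting and identified what it computes. An optimal solution of the relaxation is a globally optimal trajectory for a robot that may also move in $\rho$ additional dimensions. For one polynomial segment of degree $d$, with derivatives up to order $\ell$ prescribed at both ends, they proved [1, Theorem 3 and Lemma 4]

$$\rho\le (d+1)-2(\ell+1). \tag{1}$$

This bound grows linearly with the degree, yet their experiments produced only $\rho=0$ and $\rho=1$. They left tighter bounds as an open question.

In this paper we replace (1) by the constant $2$, under the boundary and continuity conditions natural for the cost. We also show that the constant is optimal. In particular, the statement $\rho\le1$ suggested by the experiments is false in general: it fails for a minimum-energy cubic among six discs. It becomes true as soon as the trajectory is divided into two or more segments of equal duration. As a consequence, the relaxation is then exact for any number of spheres whose centers lie in a common hyperplane with the boundary data.

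Our approach reduces the question to the sign of one function, the reproducing kernel of the trajectory space. For unrestricted curves this kernel is a positive Green's function. Restricting to polynomials can destroy positivity. Our main technical result is a closed formula showing that, in every degree, positivity is restored by removing a single rank-one term.

## II. Related Works

General rank bounds for semidefinite programs come from counting constraints [2], [3], and Beck [4] applies such counting to quadratic matrix programs. In the present problem these bounds grow with the degree, and they concern only some minimizer. Kim and Kojima [5] obtain exact relaxations from sign conditions on the data matrices. Our sign condition is instead on the kernel defined by the inverse of the cost matrix.

The closest work in motion planning is by Kamm, Terpin and D'Andrea [6]. They characterize minimum-acceleration, rest-to-rest motions around a single ball, over all $H^2$ curves. Their analysis uses positivity of the Green's function to show that a nullspace is one-dimensional. The case $r=0$ of our Theorem 3 rests on the same classical Perron–Frobenius argument. Their curves are not restricted to polynomials, so the loss of positivity that we must control does not arise there.

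Nonnegativity of our kernel is known in numerical analysis as a discrete maximum principle. For $k=1$, Vejchodský and Šolín [7] split the kernel into a nodal part and one part per segment, and we follow this splitting. They obtain a degree-dependent threshold on the relative segment length, which they compute for $d\le100$ and find to be at least $0.9$. Our threshold $1-\frac1{2k}$ is more conservative in that range, but it is proved for every $d$ and every $k$.

## III. Motion Planning

### A. Polynomial Curves

Fix times $0=\tau_0<\dots<\tau_N=1$ and integers $k,d\ge1$, $\eta\ge k-1$ and $\ell\ge0$, with $2(\ell+1)\ge k$. We call these data a *configuration*. Let $\mathcal S$ be the space of scalar $C^\eta$ functions that are polynomials of degree at most $d$ on each segment $[\tau_{i-1},\tau_i]$. Define

$$W=\{v\in\mathcal S: v^{(i)}(0)=v^{(i)}(1)=0,\ 0\le i\le \ell\},\qquad \langle u,v\rangle=\int_0^1u^{(k)}v^{(k)}\,ds .$$

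Since $2(\ell+1)\ge k$, this form is an inner product on $W$. We write $\|v\|^2=\langle v,v\rangle$, summed over coordinates for vector-valued curves, and $|\cdot|$ for the Euclidean norm.

### B. Problem Statement

An *instance* consists of finitely many spheres, with centers $c_j\in\mathbb R^n$ and radii $r_j$, and boundary values for the derivatives of order $0,\dots,\ell$. We assume that the start and goal lie strictly outside the spheres, and that the set $\mathcal A\subset\mathcal S^n$ of curves with the given boundary values is nonempty. The planning problem with $\rho$ extra dimensions is

$$\min_{\gamma\in\mathcal A,\ v\in W^\rho}\ \|\gamma\|^2+\|v\|^2\quad\text{s.t.}\quad|\gamma(s)-c_j|^2+|v(s)|^2\ge r_j^2\quad\forall s,j. \tag{P$_\rho$}$$

The original problem (P) is the case $\rho=0$.

## IV. Semidefinite Relaxation

Let $b(s)$ be the column vector formed by an orthonormal basis of $W$. The relaxation of [1] can be written as

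$$\min_{\gamma\in\mathcal A,\ M\succeq0}\ \|\gamma\|^2+\operatorname{tr}M\quad\text{s.t.}\quad|\gamma(s)-c_j|^2+b(s)^TMb(s)\ge r_j^2\quad\forall s,j. \tag{SDP}$$

To see this, recall that the variables in [1] are the coefficient matrix $\Gamma$ of $\gamma$ and a matrix $X\succeq\Gamma^T\Gamma$. The sum-of-squares constraints there encode the inequalities over $s$ exactly. The tightening constraints say that the residual $X-\Gamma^T\Gamma$ annihilates the vectors defining the boundary conditions. Hence the residual is a sum of outer products of elements of $W$, and $M$ is this residual in the basis $b$.

For several segments, [1] keeps only the residual blocks of consecutive pairs of segments. These blocks form a chordal pattern, so they have a positive semidefinite completion [8]. Each boundary or continuity vector is a null vector of one block, and therefore of the completion. We again obtain a matrix $M$, whose rank bounds the rank of every block.

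Factoring $M=V^TV$ and setting $v=Vb$ identifies $(\mathrm P_\rho)$ with (SDP) restricted to $\operatorname{rank}M\le\rho$. This is the geometric interpretation of [1]. From now on, $\rho=\operatorname{rank}M$ for a solution of (SDP), and $c^*$ denotes an optimal cost. The costs are coercive, so each feasible problem has a minimizer.

## V. Theoretical Results

We first state the bounds on $\rho$. We then give the results about the kernel from which they follow, and finally the consequences for tightness. The longer proofs are in the Appendix.

### A. How Many Extra Dimensions Are Needed?

Call a configuration *natural* if

$$\eta=k-1,\qquad \ell\le k-1,\qquad d\ge2k-1 .$$

These conditions match the cost. A curve of finite cost has $k-1$ continuous derivatives, only these have boundary values, and the obstacle-free optimum has degree at most $2k-1$. For a single segment, $\eta$ plays no role.

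**Theorem 1.** *In a natural configuration, every optimal solution of (SDP), for every instance, has $\rho\le2$. If every segment has duration at most $1-\frac1{2k}$, then $\rho\le1$. In particular, $\rho\le1$ for $N\ge2$ segments of equal duration.*

For one segment, the second dimension cannot be avoided, even by choosing a different minimizer.

**Theorem 2.** *Let $N=1$, $k\ge1$ and $\ell=k-1$, and let $d\ge2k+1$ be odd. For every $n\ge2$ there is an instance with $6(n-1)$ spheres for which (P) is feasible, (SDP) has a unique optimal solution, and this solution has $\rho=2$. Thus $c^*_{\mathrm P_1}>c^*_{\mathrm P_2}=c^*_{\mathrm{SDP}}$.*

### B. The Kernel of a Configuration

The reproducing kernel of $W$ is

$$K(s,t)=b(s)^Tb(t).$$

It is characterized by $K(\cdot,t)\in W$ and $\langle K(\cdot,t),v\rangle=v(t)$ for all $v\in W$. It depends only on the configuration, and it controls $\rho$ for all instances at once.

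**Theorem 3.** *Consider any configuration.*

*(a) Suppose that $\psi_1,\dots,\psi_r\in W$, with $r\ge0$, satisfy $K(s,t)>\sum_i\psi_i(s)\psi_i(t)$ on $(0,1)^2$. Then every optimal solution of (SDP) has $\rho\le r+1$. If $r=0$ and $\rho=1$, the extra coordinate $v$ has no zero in $(0,1)$.*

*(b) Suppose that $\eta\ge1$ or $N=1$, and that $K(s,s)>0$ on $(0,1)$. If $K$ is not positive on $(0,1)^2$, then some instance has an optimal solution with $\rho=2$.*

Under the hypotheses of (b), the bound $\rho\le1$ therefore holds for all instances if and only if $K>0$.

To apply the theorem, we compute the kernel of one segment, rescaled to $I=[-1,1]$. Let $w(x)=1-x^2$. Let $K_I$ be the kernel of the polynomials of degree at most $d$ that are divisible by $w^k$, with inner product $\int_Iu^{(k)}v^{(k)}$. For $x,y\in(-1,1)$ put

$$A=(1+x)(1+y),\quad B=(1-x)(1-y),\quad \Theta=(AB)^{k-1}\min(A,B),\quad\kappa=\frac1{4^k\,k!\,(k-1)!}.$$

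Note that $AB=w(x)w(y)$. Let $\mathbb E$ denote the average over $\varphi\in[0,\pi]$ with density proportional to $\sin^{2k}\varphi$.

**Lemma 1.** *Let $d\ge2k$ and $\nu=d-2k+1$. Let $C$ be the orthogonal polynomial of degree $\nu$ for the weight $w^{k-1}$, normalized by $C(1)=1$. Then*

$$K_I(x,y)=\kappa\,(AB)^k\ \mathbb E\,f\big(xy+\sqrt{AB}\cos\varphi\big),\qquad f(z)=\frac{1-C(z)}{1-z}+\frac{C'(z)}{d}. \tag{2}$$

*Moreover:*

*(a) $K_I(x,y)>\psi(x)\psi(y)$ on $(-1,1)^2$, for some polynomial $\psi$ of degree $d$ divisible by $w^k$;*

*(b) $K_I>-\kappa\,\Theta$ on $(-1,1)^2$;*

*(c) if $d$ is odd and $x<1$ is close enough to $1$, then $K_I(-x,x)<0$ and $K_I(\pm x,0)>0$.*

The first term of $f$ is positive, and the second averages to a rank-one kernel. Part (b) bounds the negative part of $K_I$ uniformly in the degree. This bound is small enough for the other segments to compensate for it.

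**Theorem 4.** *In a natural configuration with $W\ne\{0\}$, there is $\psi\in W$ with $K(s,t)>\psi(s)\psi(t)$ on $(0,1)^2$. If every segment has duration at most $1-\frac1{2k}$, then $K>0$ on $(0,1)^2$.*

Theorem 1 follows from Theorems 3(a) and 4, the case $W=\{0\}$ being trivial.

### C. Consequences for Tightness

The tightness criterion in [1, Theorem 4] compares (P) with the whole family $(\mathrm P_\rho)$. One comparison now suffices, and we obtain a class of instances on which the relaxation is always exact.

**Corollary 1.** *Suppose that a configuration has $\rho\le\bar\rho$ at every optimal solution of every instance, as in Theorem 1 with $\bar\rho\in\{1,2\}$.*

*(a) We have $c^*_{\mathrm{SDP}}=c^*_{\mathrm P_{\bar\rho}}$. Hence the relaxation is tight if and only if $c^*_{\mathrm P}=c^*_{\mathrm P_{\bar\rho}}$.*

*(b) Suppose that the centers, start and goal lie in an affine subspace of codimension $\bar\rho$, and that the prescribed derivatives are parallel to it. Then the relaxation is tight. Any optimal solution of the relaxation posed inside that subspace gives a global minimizer of (P).*

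*Proof.* Part (a) follows from the factorization in Section IV. For (b), let $(\mathrm P'_\rho)$ be the lifted problems of the instance inside the subspace. Then $(\mathrm P_\rho)$ is $(\mathrm P'_{\rho+\bar\rho})$, so by (a) all these problems have the same optimal cost. An optimal solution of the smaller relaxation factors into a minimizer of $(\mathrm P'_{\bar\rho})=(\mathrm P)$. ∎

For example, consider rest-to-rest planning in $\mathbb R^3$ in a natural configuration with two or more equal segments. If the start, the goal and all centers lie in one plane, a single semidefinite program finds the global optimum, however many spheres there are.

## VI. The Benchmark Configurations

The experiments in [1, Table I] use the configurations

$$(d,k,\eta,\ell,N)=(1,1,0,0,12),\quad(3,2,2,2,6),\quad(5,3,3,3,4),\quad(7,4,4,4,3).$$

Every segment in [1] is parametrized over a unit interval, which corresponds to equal durations. The first configuration is natural. The other three have $\eta=\ell=k$, and we check the hypothesis of Theorem 3(a) directly.

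**Theorem 5.** *In each of these four configurations, with equal durations, $K>0$ on $(0,1)^2$. Hence $\rho\le1$ for every instance and every optimal solution.*

The absence of $\rho>1$ in these benchmarks is therefore forced by the configurations, and does not depend on how the obstacles were sampled.

## VII. Conclusion

In natural configurations the relaxation uses at most two extra dimensions, and this bound is attained. One extra dimension suffices unless a single segment occupies most of the time horizon. When $\ell\ge k$ or $\eta\ge k$, Theorem 3 still applies to each given configuration, but we have not proved a bound that is uniform in the degree. Whether $\rho\le2$ persists there remains open.

## Appendix

### A. From the Kernel to the Rank

*Proof of Theorem 3(a).* Put $K^+(s,t)=K(s,t)-\sum_i\psi_i(s)\psi_i(t)$, and let $(\gamma,M)$ be optimal. The function $D(s)=\max_j\big(r_j^2-|\gamma(s)-c_j|^2\big)$ is negative outside some compact interval $J\subset(0,1)$. Hence $M$ minimizes $\operatorname{tr}M$ subject to $M\succeq0$ and $b^TMb\ge D$ on $J$.

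This convex problem satisfies Slater's condition, because $K^+(\cdot,\frac12)\in W$ is positive on $J$. The Lagrange multiplier theorem in $C(J)$ [9, §8.3] gives a finite measure $\mu\ge0$ on $J$ such that $M$ minimizes $\operatorname{tr}(Z_\mu M)$ over all $M\succeq0$, where

$$Z_\mu=\mathrm{Id}-\int bb^T\,d\mu. \tag{3}$$

Thus $Z_\mu\succeq0$ and $Z_\mu M=0$, so $\rho\le\dim\ker Z_\mu$.

For $v\in L^2(\mu)$ let $\mathcal Bv=\int vb\,d\mu$. Since $\mathcal B\mathcal B^*=\mathrm{Id}-Z_\mu\preceq\mathrm{Id}$,

$$\iint K(s,t)v(s)v(t)\,d\mu\,d\mu=|\mathcal Bv|^2\le\int v^2d\mu. \tag{4}$$

If $v=\xi^Tb$ with $\xi\in\ker Z_\mu$, then $\mathcal Bv=\xi$, and both sides of (4) equal $|\xi|^2$.

Suppose that $\dim\ker Z_\mu\ge r+2$. Choose $\xi\ne0$ in this kernel so that $v=\xi^Tb$ is orthogonal in $L^2(\mu)$ to $1,\psi_1,\dots,\psi_r$. Then $v$ takes each sign on a set of positive measure, and

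$$\int v^2d\mu=\iint K^+\,v\,v<\iint K^+|v||v|\le\iint K|v||v|\le\int v^2d\mu .$$

This contradiction proves $\rho\le r+1$.

When $r=0$, the same chain shows that for every nonzero $\xi\in\ker Z_\mu$, the function $v=\xi^Tb$ has one sign $\mu$-almost everywhere. Then $v(s)=b(s)^T\mathcal Bv=\int K(s,t)v(t)\,d\mu(t)$ is nonzero on $(0,1)$. ∎

### B. Proofs of the Kernel Estimates

Let $R_j$ be the orthogonal polynomial of degree $j$ for the weight $w^k$, with $R_j(1)=1$. We use Gegenbauer's product formula [10, Eq. 18.17.5],

$$R_j(x)R_j(y)=\mathbb E\,R_j\big(xy+\sqrt{w(x)w(y)}\cos\varphi\big), \tag{5}$$

and the standard identities [11, §4.7]

$$wC''-2kzC'+\nu d\,C=0,\qquad C'=\frac{\nu d}{2k}R_{\nu-1}. \tag{6}$$

*Proof of Lemma 1.* All integrals are over $I$. The operator $\Lambda p=(-1)^k(w^kp)^{(2k)}$ does not raise degrees, and $\int w^kq\,\Lambda p=\langle w^kq,w^kp\rangle$. It is therefore symmetric and positive for the weight $w^k$, which forces $\Lambda R_j=\lambda_jR_j$ with $\lambda_j>0$. The functions $\phi_j=w^kR_j$, $0\le j<\nu$, are thus an orthogonal basis of our space, with $\|\phi_j\|^2=\lambda_j\int w^kR_j^2$. By (5), formula (2) reduces to

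$$\kappa f=\sum_{j<\nu}R_j/\|\phi_j\|^2. \tag{7}$$

Let $\chi=(1+z)^k(1-z)^{k-1}$. For a polynomial $p$ of degree less than $\nu$, one integration by parts gives

$$\int(w^kf-\chi)\,p=-\int w^{k-1}C\Big[(1+z)p+\frac{wp'-2kzp}{d}\Big].$$

The coefficient of $z^\nu$ in the bracket vanishes, because $\nu-1+2k=d$. The right side is then zero by the orthogonality of $C$.

Next, integrate $\int\chi\,\phi_j^{(2k)}$ by parts $2k$ times. We have $\chi^{(2k)}=0$, and the orders of vanishing at $\pm1$ leave a single boundary term:

$$\lambda_j\int\chi R_j=(-1)^k\int\chi\,\phi_j^{(2k)}=-\chi^{(k-1)}(1)\,\phi_j^{(k)}(1)=4^kk!\,(k-1)!=\frac1\kappa .$$

Hence $\kappa\int w^kfR_j=1/\lambda_j$ for $j<\nu$. Since $\deg f<\nu$, this proves (7).

For the three inequalities we use Sonin's classical function $S=C^2+wC'^2/(\nu d)$. By (6), $S'=2(2k-1)zC'^2/(\nu d)$. As $S(\pm1)=1$, we have $S<1$ on $(-1,1)$. Since $\nu\le d$, it follows that

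$$C^2+w\,(C'/d)^2<1\quad\text{on }(-1,1). \tag{8}$$

Below, $z=xy+\sqrt{AB}\cos\varphi$, which lies in $(-1,1)$ for $0<\varphi<\pi$.

(a) By (8), the first term of $f(z)$ is positive. By (5) and (6), the second has average $\frac\nu{2k}R_{\nu-1}(x)R_{\nu-1}(y)$. Take $\psi=\sqrt{\kappa\nu/(2k)}\,\phi_{\nu-1}$.

(b) The Cauchy–Schwarz inequality and (8) give

$$1-(1-z)f(z)=C-(1-z)\frac{C'}d\le\sqrt{1+\frac{1-z}{1+z}}<1+\frac{1-z}{2(1+z)}.$$

Thus $f(z)>-\frac1{2(1+z)}$. Now $2(1+z)=A+B+2\sqrt{AB}\cos\varphi$, and $\varphi$ is distributed as the polar angle on the unit sphere of $\mathbb R^{2k+2}$. So $\mathbb E\frac1{2(1+z)}$ is the mean of $|\zeta|^{-2}$ over a sphere in $\mathbb R^{2k+2}$ of radius $\sqrt{\min(A,B)}$, whose center has norm $\sqrt{\max(A,B)}$.

The function $|\zeta|^{-2}$ is superharmonic in dimension at least four. Its mean is therefore at most its value at the center, $1/\max(A,B)$. Substituting in (2) gives $K_I>-\kappa(AB)^k/\max(A,B)=-\kappa\Theta$.

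(c) The average in (2) is continuous on $[-1,1]^2$. It equals $f(-1)$ at $(-1,1)$ and $f(0)$ at $(\pm1,0)$. For odd $d$ the polynomial $C$ is even, so $f(-1)=-\nu/(2k)<0$ and $f(0)=1-C(0)>0$. ∎

We also need Boggio's formula [12], [13, Lemma 2.27]. In one dimension, after a change of variable, it states that the kernel of $H_0^k(a,a')$ with inner product $\int u^{(k)}v^{(k)}$ is

$$g_{[a,a']}(x,y)=\frac1{((k-1)!)^2}\int_0^{\frac{(x-a)(a'-y)}{a'-a}}\big[\sigma(\sigma+y-x)\big]^{k-1}d\sigma,\qquad x\le y. \tag{9}$$

*Proof of Theorem 4.* **The case $\ell=k-1$.** Let $I_1,\dots,I_N$ be the segments, and extend functions on a segment by zero. The orthogonal complement of $\bigoplus_iH_0^k(I_i)$ in $H_0^k(0,1)$ consists of piecewise polynomials of degree at most $2k-1$, so it lies in $W$. Hence $W$ is the orthogonal sum of this complement and the spaces of polynomials of degree at most $d$ in each $H_0^k(I_i)$. Kernels add over orthogonal sums, which gives

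$$K=g_{[0,1]}+\sum_i\big(K_{I_i}-g_{I_i}\big). \tag{10}$$

If $s,t\in(0,1)$ are not interior to a common segment, then $K(s,t)=g_{[0,1]}(s,t)>0$.

Otherwise, let $h$ be the duration of their segment. Rescale time so that this segment is $I=[-1,1]$ and the two times are $x\le y$. This multiplies all kernels by the same positive constant. The horizon becomes $L=[-1-2\alpha,\,1+2\alpha']$, where $\alpha,\alpha'\ge0$ and $1+\alpha+\alpha'=1/h$.

The upper limits in (9) for $L$ and for $I$ differ by

$$\frac h2\big(\alpha'A+\alpha B+4\alpha\alpha'\big)\ge\frac{1-h}2\min(A,B).$$

Between these limits, the integrand is at least its value at $\sigma=(1+x)(1-y)/2$, which is $(AB/4)^{k-1}$. Thus $g_L-g_I\ge2k(1-h)\kappa\Theta$, and (10) yields

$$K\ge K_I+2k(1-h)\,\kappa\,\Theta. \tag{11}$$

If $d=2k-1$, then $K_I=0$. Also $h<1$, because $W\neq\{0\}$. So $K>0$.

If $d\ge2k$, then (11) and Lemma 1(b) give $K>0$ whenever $h\le1-\frac1{2k}$. At most one segment is longer than this, since $1-\frac1{2k}\ge\frac12$. If there is one, take $\psi$ from Lemma 1(a) on that segment and extend it by zero. Then $\psi\in W$, and (11) gives $K(s,t)>\psi(s)\psi(t)$ everywhere on $(0,1)^2$.

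**The case $\ell<k-1$.** We release the boundary conditions one at a time. It suffices to show that each release adds a strictly positive function to $K$ on $(0,1)^2$. This also covers the case where the space for $\ell=k-1$ is $\{0\}$.

Let $H_{p,q}\subset H^k(0,1)$ consist of the functions whose derivatives of order below $p$ vanish at $0$ and whose derivatives of order below $q$ vanish at $1$. By symmetry, consider a step from $H_{p+1,q}$ to $H_{p,q}$, where $p<k$, $q\le k$ and $p+q\ge k$. Let $u\in H_{p,q}$ be a unit vector orthogonal to $H_{p+1,q}$.

Since $u\perp H_0^k$, it is a polynomial of degree at most $2k-1$. It therefore lies in $\mathcal S$, and the step adds $u(s)u(t)$ to the kernel. Integration by parts shows that $u^{(2k-1-i)}$ vanishes at $0$ for $p<i<k$, and at $1$ for $q\le i<k$. The nonzero polynomial $u^{(k)}$ has degree at most $k-1$, so it has at most

$$(k-1)-(k-1-p)-(k-q)=p+q-k$$

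zeros in $(0,1)$. If $u$ had a zero in $(0,1)$, then $k$ applications of Rolle's theorem, using the $p+q$ boundary zeros, would give $u^{(k)}$ at least $p+q-k+1$ zeros there. Hence $u$ has constant sign, and $u(s)u(t)>0$. ∎

### C. Instances with Two Extra Dimensions

The next lemma turns a multiplier into an arrangement of spheres.

**Lemma 2.** *Suppose that $\eta\ge1$ or $N=1$. Let $\mu=\sum_{j=1}^m\mu_j\delta_{s_j}$, with $\mu_j>0$ and $s_j\in(0,1)$. Suppose that $Z_\mu\succeq0$ and that the two columns of a matrix $U$ form a basis of $\ker Z_\mu$. Put $u=U^Tb$.*

*For every $n\ge2$, some instance with $2m(n-1)$ spheres has an optimal solution with $\rho=2$. If $m=3$ and the vectors $u(s_j)$ are pairwise linearly independent, this optimal solution is unique. If $W$ contains a function that is positive on $(0,1)$, then (P) is feasible.*

*Proof.* **Construction.** Take the boundary values of the line $s\mapsto se_1$. For $\beta\in\mathbb R^m$ let

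$$\theta(s)=s+\sum_j\mu_j\beta_jK(s,s_j).$$

For small $\varepsilon>0$, choose $\beta$ so that

$$\beta_j\theta'(s_j)+\varepsilon^2u(s_j)^Tu'(s_j)=0,\qquad j=1,\dots,m.$$

The Jacobian in $\beta$ at $\beta=0$ is the identity, so the implicit function theorem gives a solution $\beta=O(\varepsilon^2)$. Define

$$a_j=\theta(s_j)-\beta_j,\qquad \varrho_j^2=\beta_j^2+\varepsilon^2|u(s_j)|^2,\qquad F_j=(\theta-a_j)^2+\varepsilon^2|u|^2-\varrho_j^2 .$$

The function $F_j$ is $C^1$, with $F_j(s_j)=F_j'(s_j)=0$ and $F_j''=2+O(\varepsilon^2)$ uniformly on each segment. Thus $F_j(s)\ge\frac12(s-s_j)^2$ for small $\varepsilon$.

For each $j$ and each $2\le i\le n$, place spheres of squared radius $\varrho_j^2+\varepsilon^2$ at the two points $a_je_1\pm\varepsilon e_i$. Let $\gamma^*=\theta e_1$ and $M^*=\varepsilon^2UU^T$. The slacks of $(\gamma^*,M^*)$ are the functions $F_j$. So this point is feasible, and the start and goal are strictly outside the spheres.

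**Optimality.** Let $(\gamma,M)$ be feasible, and write $\gamma=\gamma^*+y$ with $y=Yb$. Its constraints read

$$\Phi_j(s):=|\gamma(s)-a_je_1|^2+b(s)^TMb(s)-\varrho_j^2\ \ge\ 2\varepsilon|y_i(s)|,\qquad i\ge2. \tag{12}$$

The function $s\mapsto s$ is orthogonal to $W$, so $\langle\theta,y_1\rangle=\sum_j\mu_j\beta_jy_1(s_j)$. Also,

$$\Phi_j(s_j)=2\beta_jy_1(s_j)+b(s_j)^T(Y^TY+M-M^*)\,b(s_j).$$

Using $Z_\mu M^*=0$, we obtain

$$\operatorname{cost}(\gamma,M)-\operatorname{cost}(\gamma^*,M^*)=\sum_j\mu_j\Phi_j(s_j)+\operatorname{tr}\big(Z_\mu(Y^TY+M)\big)\ge0. \tag{13}$$

Hence $(\gamma^*,M^*)$ is optimal, and it has $\rho=2$.

**Uniqueness.** If $(\gamma,M)$ is also optimal, every term in (13) vanishes. Then $y_i=\xi_i^Tu$ with $\xi_i\in\mathbb R^2$, and $Y^TY+M-M^*=U\Delta U^T$ for a symmetric $2\times2$ matrix $\Delta$. For $i\ge2$, (12) gives $y_i(s_j)=0$ for all $j$, so $\xi_i=0$.

Both $\Phi_j$ and $F_j$ are nonnegative $C^1$ functions that vanish at $s_j$. Their difference $2(\theta-a_j)\xi_1^Tu+u^T\Delta u$ therefore vanishes at $s_j$ together with its derivative. That is,

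$$2\beta_j\,\xi_1^Tu+u^T\Delta u=0,\qquad\theta'\,\xi_1^Tu+\beta_j\,\xi_1^Tu'+u^T\Delta u'=0\qquad\text{at each }s_j .$$

This is a homogeneous linear system in $(\xi_1,\Delta)$. At $\varepsilon=0$, the first three equations say that a binary quadratic form vanishes in three pairwise independent directions, so $\Delta=0$. The other three then give $\xi_1=0$. Full column rank persists for small $\varepsilon$. Hence $Y=0$ and $M=M^*$.

**Feasibility of (P).** Let $v\in W$ be positive on $(0,1)$. For small $\varepsilon$, we can scale $v$ so that $v(s)\ge2\varepsilon$ whenever $|s-s_j|\le2\varepsilon$ for some $j$. The curve $\theta e_1+ve_2$, with $M=0$, satisfies (12) provided that $F_j+(v-\varepsilon)^2\ge\varepsilon^2$. This holds for $|s-s_j|\le2\varepsilon$ by the choice of $v$, and elsewhere because $F_j\ge2\varepsilon^2$. ∎

*Proof of Theorem 3(b).* By continuity, $K(s_1,s_2)=0$ for some $s_1\ne s_2$ in $(0,1)$. The vectors $b(s_1)$ and $b(s_2)$ are then nonzero and orthogonal. With $\mu_j=1/K(s_j,s_j)$, the matrix $Z_\mu$ is an orthogonal projector with a two-dimensional kernel. Apply Lemma 2. ∎

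*Proof of Theorem 2.* By Lemma 1(c), there are times $s_1<s_2<s_3$ for which $K_{ij}=K(s_i,s_j)$ satisfies $K_{12}K_{13}K_{23}<0$. We can therefore choose nonzero reals $t_1,t_2,t_3$ with $t_it_j=-K_{ij}$ for $i\ne j$. Put $\mu_j=1/(K_{jj}+t_j^2)$.

Let $Q$ be the matrix with columns $\sqrt{\mu_j}\,b(s_j)$, and let $\omega_j=\sqrt{\mu_j}\,t_j$. Then

$$Q^TQ=\mathrm{Id}-\omega\omega^T,\qquad Z_\mu=\mathrm{Id}-QQ^T .$$

So $Z_\mu\succeq0$, and $Q^T$ maps $\ker Z_\mu$ isomorphically onto the plane $\omega^\perp$. No entry of $\omega$ is zero, so any two coordinate functionals are independent on this plane. This says that the vectors $u(s_j)$ are pairwise independent.

Finally, $s^k(1-s)^k\in W$ is positive on $(0,1)$, so all parts of Lemma 2 apply. The minimum of $(\mathrm P_1)$ is attained at a point with $\operatorname{rank}M\le1$. By uniqueness, its cost exceeds $c^*_{\mathrm{SDP}}$. ∎

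### D. Gram Matrices for the Benchmark Configurations

*Proof of Theorem 5.* The first configuration is covered by Theorem 4. In the others, rescale the segments to unit length. The space $W$ has a basis $B_1,B_2,\dots$ of B-splines of degree $d$ on the knots $0,1,\dots,N$, each repeated $d-k$ times [14]. These functions are nonnegative, and at each interior time at least one is positive. If $G$ is their Gram matrix, then

$$K(s,t)=\sum_{i,j}(G^{-1})_{ij}B_i(s)B_j(t).$$

It suffices to show that $G^{-1}$ is entrywise positive.

Each $B_i^{(k)}$ is continuous and piecewise polynomial of degree $k-1$. We list its Bernstein coefficients from left to right, writing each junction coefficient once. They follow from the B-spline differentiation formula, after a positive scaling of $B_i$. On a unit segment, the Bernstein polynomials of degree $e$ have inner products $\binom ei\binom ej\big/\big((2e+1)\binom{2e}{i+j}\big)$.

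**Degree 3.** The lists are $(0,1,-2,1,0,0,0)$ and its two shifts to the right. They give

$$6G=\begin{bmatrix}16&-9&0\\-9&16&-9\\0&-9&16\end{bmatrix},\qquad(6G)^{-1}=\frac1{1504}\begin{bmatrix}175&144&81\\144&256&144\\81&144&175\end{bmatrix}.$$

In degrees 5 and 7 there are four basis functions, and $B_3,B_4$ are the time reversals of $B_2,B_1$. Put $G_\pm=(G_{ij}\pm G_{i,5-j})_{i,j\le2}$. The entries of $G^{-1}$ are those of $\frac12(G_+^{-1}\pm G_-^{-1})$.

**Degree 5.** The lists for $B_1$ and $B_2$ are $(0,3,-4,7,-1,0,0,0,0)$ and $(0,0,1,-7,4,-3,0,0,0)$. The first two rows of $30G$ are $(162,-81,-1,22)$ and $(-81,162,-110,-1)$. Thus

$$(30G_+)^{-1}=\frac1{2844}\begin{bmatrix}52&82\\82&184\end{bmatrix},\qquad(30G_-)^{-1}=\frac1{31680}\begin{bmatrix}272&80\\80&140\end{bmatrix}.$$

**Degree 7.** The lists are $(0,2,-5,3,-5,2,0,0,0,0)$ and $(0,0,6,-11,44,-32,2,0,0,0)$. The first two rows of $140G$ are $(192,-702,27,30)$ and $(-702,6804,-4131,27)$. Thus

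$$(140G_+)^{-1}=\frac1{137781}\begin{bmatrix}2673&675\\675&222\end{bmatrix},\qquad(140G_-)^{-1}=\frac1{137781}\begin{bmatrix}1215&81\\81&18\end{bmatrix}.$$

In both cases $G_+^{-1}>G_-^{-1}>0$ entrywise, so $G^{-1}$ is entrywise positive. ∎

## References

[1] B. P. Graesdal, A. Amice, P. A. Parrilo, and R. Tedrake, "Semidefinite relaxations for collision-free motion planning," arXiv:2606.14063, 2026.

[2] A. I. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete & Computational Geometry*, vol. 13, 1995.

[3] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Mathematics of Operations Research*, vol. 23, 1998.

[4] A. Beck, "Quadratic matrix programming," *SIAM Journal on Optimization*, vol. 17, 2007.

[5] S. Kim and M. Kojima, "Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations," *Computational Optimization and Applications*, vol. 26, 2003.

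[6] J. Kamm, A. Terpin, and R. D'Andrea, "A complete analytical characterization of optimal collision-free motion for two robots," arXiv:2610.41558, 2026.

[7] T. Vejchodský and P. Šolín, "Discrete maximum principle for higher-order finite elements in 1D," *Mathematics of Computation*, vol. 76, pp. 1833–1846, 2007.

[8] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra and its Applications*, vol. 58, 1984.

[9] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

[10] F. W. J. Olver et al., Eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

[11] G. Szegő, *Orthogonal Polynomials*. American Mathematical Society, 1939.

[12] T. Boggio, "Sulle funzioni di Green d'ordine $m$," *Rendiconti del Circolo Matematico di Palermo*, vol. 20, pp. 97–135, 1905.

[13] F. Gazzola, H.-C. Grunau, and G. Sweers, *Polyharmonic Boundary Value Problems*. Springer, 2010.

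[14] C. de Boor, *A Practical Guide to Splines*, rev. ed. Springer, 2001.
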